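# Tight Evaluation Bounds for Sufficient Reasons of GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of a graph neural network (GNN) can be explained by a set of facts about the input that fixes the prediction on all but an ε-fraction of its completions. Recent work finds such a set, in which dropping any one fact leaves an error above ε/4, with $O(N^2\log N)$ evaluations of the GNN, where $N$ is the number of facts. We determine the optimal dependence on $N$. For uniform completions, the same guarantee takes $\Theta(N\log N)$ evaluations. For arbitrary completion distributions it takes $\Theta(N^2)$, and at this cost the ratio 1/4 can be raised to any constant below 1. If the algorithm may report its own tolerance between ε/2 and ε, the uniform case has a sharp threshold: ratios below 1/2 cost $\Theta(N\log N)$, and ratios between 1/2 and 1 cost $\Theta(N^2)$. The lower bounds hold for small fixed ε, against all randomized black-box algorithms, and for message-passing GNNs with one binary node feature.

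## 1 Introduction

Sufficient reasons explain a prediction by facts about the input that determine it. The paper *Sufficient Reasons for Explaining GNNs* (Anonymous, 2026) develops this notion for graphs, with both positive and negative facts. The *error* of a set of facts is the probability that a random graph satisfying them receives a different prediction. The main algorithmic result of that paper (its Theorem 5.2) finds, with probability $1-\delta$, a set whose error is at most ε and remains above ε/4 after any single deletion. It uses $O(\varepsilon^{-1}N^2\log(N/\delta))$ evaluations. A graph on $n$ vertices has $N=\Theta(n^2)$ facts, so the bound grows as $n^4\log n$.

The quadratic factor comes from *non-monotonicity*. Suppose a classifier accepts the graphs that have an edge or have no red vertex, and the input has neither edges nor red vertices. Under uniform completions, dropping the fact "$v$ is not red" gives error 1/2. If $t$ non-edges are dropped as well, the error is only $2^{-t-1}$. A fact that had to be kept early can therefore become removable later, and the known algorithm repeats its pass over the facts up to $N$ times.

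The example also suggests a way to avoid the repetition. Under uniform completions, one deletion can at most halve the error. If a rejected fact later becomes removable, then somewhere between the two tests the error has entered the interval $(\varepsilon/2,\varepsilon]$. Any set with error in this interval already has the required guarantee, and bisection can look for one.

The difficulty is that the error may jump from almost exactly ε to almost exactly ε/2. A small sample cannot tell which of the two sets lies in the interval. We show by an entropy argument that such a jump can be moved to a subcube of dimension $O(\log(1/\varepsilon))$, where both errors can be computed exactly.

We make four contributions.

1. For uniform completions, the setting implemented by Anonymous (2026), we obtain the same guarantee with $O(\varepsilon^{-1}N\log(N/\delta)\log(2/\varepsilon)+\varepsilon^{-6})$ evaluations (Theorem 5.1). For fixed ε and δ, this replaces $n^4\log n$ by $n^2\log n$.
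2. If the algorithm reports its own tolerance in $[\varepsilon/2,\varepsilon]$, we reach every fixed ratio below 1/2 with $O(\varepsilon^{-1}N\log(N/\delta))$ evaluations (Theorem 5.2).
3. For arbitrary distributions, we remove the factor $\log N$ and reach every ratio below 1 (Theorem 5.3).
4. We prove that these bounds are optimal in $N$ and that ratios above 1/2 require quadratically many evaluations (Section 4).

**Table 1:** Evaluations for fixed δ, a fixed ratio $c>0$, and sufficiently small fixed ε.

| Completions | Tolerance | Ratio | Anonymous (2026) | This paper |
|---|---|---|---|---|
| uniform | ε | $c\le 1/4$ | $O(N^2\log N)$ | $\Theta(N\log N)$ |
| arbitrary | ε | $c<1$ | $O(N^2\log N)$ for $c\le 1/4$ | $\Theta(N^2)$ |
| uniform | reported | $c<1/2$ | $O(N^2\log N)$ for $c\le 1/4$ | $\Theta(N\log N)$ |
| uniform | ε or reported | $1/2<c<1$ | not stated | $\Theta(N^2)$ |

## 2 Preliminaries

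Graphs are finite, simple and undirected, and their vertices carry unary predicates. Fix an input graph $\mathcal G$. It has one *atom* for each unordered pair of distinct vertices and one for each pair of a vertex and a predicate. Each atom gives one literal that is true in $\mathcal G$. We index atoms and literals by $[N]=\{1,\dots,N\}$, with $N\ge2$. We abbreviate $T\cup\{j\}$ to $T+j$ and $T\setminus\{j\}$ to $T-j$. Throughout, $\varepsilon,\delta\in(0,1)$.

For $y\subseteq[N]$, let $\mathcal G^y$ be the graph obtained by flipping the atoms in $y$. Given a classifier $f$, put $g(y)=1$ if $f(\mathcal G^y)\ne f(\mathcal G)$, and $g(y)=0$ otherwise.

We describe a partial specification by the set $T$ of literals that it **drops**. Its completions are the graphs $\mathcal G^y$ with $y\subseteq T$. Let $\mathcal D$ be a distribution on graphs over the same vertices that gives $\mathcal G$ positive probability. We write $\mathcal D_T$ for the law of the flipped set $Y$ conditioned on $Y\subseteq T$. The *error* of $T$ is
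$$p(T)=\mathbb E_{Y\sim\mathcal D_T}\,g(Y).$$
In particular, $p(\emptyset)=0$. An algorithm may sample from each $\mathcal D_T$ and evaluate $f$ on any graph over the vertices of $\mathcal G$. Its cost is the worst-case number of evaluations.

### 2.1 Graph Neural Networks

The upper bounds apply to every classifier. The lower bounds must respect the symmetries of message passing, which are described by $\mathrm C_2$, the two-variable logic with counting quantifiers.

**Theorem 2.1** (Cai et al., 1992; Morris et al., 2019; Xu et al., 2019). *For every $n$ there is a message-passing GNN whose outputs on two $n$-vertex graphs coincide exactly when the graphs satisfy the same $\mathrm C_2$ sentences.*

A multilayer perceptron can interpolate any finite table of values. Appending one to the readout shows that every $\mathrm C_2$-invariant Boolean function on $n$-vertex graphs is computed by a GNN.

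## 3 Non-Redundant Reasons

The following is Definition 5.1 of Anonymous (2026) in our notation.

**Definition 3.1.** A set $T$ is an *$(\varepsilon,\theta)$-reason* if $p(T)\le\varepsilon$ and $p(T+j)>\theta$ for all $j\notin T$. The literals outside $T$ are then called ε-sufficient and θ-non-redundant. We call ε the *tolerance* and $\theta/\varepsilon$ the *ratio*.

The cost of finding a reason depends on how quickly a deletion can reduce the error.

**Definition 3.2.** Let $0<a<1$. The distribution $\mathcal D$ is *$a$-retaining* if $\Pr_{Y\sim\mathcal D_{T+j}}(j\notin Y)\ge a$ for all $T$ and all $j\notin T$.

Conditioning $\mathcal D_{T+j}$ on $j\notin Y$ gives $\mathcal D_T$. Hence every $a$-retaining distribution satisfies
$$p(T+j)\ge a\,p(T).\tag{1}$$

**Example 3.3.** For $0<a\le1/2$, let $\mathcal B_a$ make each atom true independently with probability $1-a$. This distribution is $a$-retaining for every input graph, and $\mathcal B_{1/2}$ is uniform. By (1), under the uniform distribution every $T$ with $\varepsilon/2<p(T)\le\varepsilon$ is an $(\varepsilon,\varepsilon/4)$-reason.

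For an $a$-retaining distribution we also consider the problem with a *reported tolerance*. Given ε and $c$, the algorithm must output $T$ and a number $\varepsilon'\in[a\varepsilon,\varepsilon]$ such that $T$ is an $(\varepsilon',c\varepsilon')$-reason. Such a set is in particular an $(\varepsilon,ac\varepsilon)$-reason.

## 4 How Many Evaluations Are Necessary?

Both theorems in this section concern randomized algorithms that succeed with probability at least $1-\delta$ for every GNN and every input graph with one unary predicate. The parameters $a,c,\varepsilon,\delta$ are fixed while $N$ grows. The proofs are in Appendix A.1.

**Theorem 4.1.** *Let $\varepsilon<1/8$ and $0<c\le1$. Finding an $(\varepsilon,c\varepsilon)$-reason under the uniform distribution requires $\Omega(N\log N)$ evaluations.*

Inequality (1) can certify ratios up to $a$. The next theorem shows that any larger ratio has quadratic cost.

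**Theorem 4.2.** *Let $\varepsilon<a\le1/2$ and $a<c\le1$. If $c<3a$, assume also that $\varepsilon<a^{3+4a/(c-a)}$. Finding an $(\varepsilon',c\varepsilon')$-reason under $\mathcal B_a$ requires $\Omega(N^2)$ evaluations, even if the algorithm may choose $\varepsilon'\in[a\varepsilon,\varepsilon]$.*

With $a=1/2$, this covers uniform completions and all ratios above 1/2. With $a=c/3$, it shows that every ratio $c>0$ has quadratic cost under some product distribution whenever $\varepsilon<c/3$. This includes the values $c=1/4$ and $\varepsilon=0.01$ used by Anonymous (2026). A near-linear algorithm therefore needs an assumption on $\mathcal D$.

## 5 Finding Non-Redundant Reasons

Let $\mathcal D$ be $a$-retaining and put $\gamma_0=(1-a)/5$. For $0<\gamma\le\gamma_0$, call a set $T$

- *γ-low* if $p(T)\le(a+2\gamma)\varepsilon$;
- *middle* if $a\varepsilon<p(T)\le\varepsilon$;
- *γ-high* if $p(T)>(1-2\gamma)\varepsilon$.

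Since $a+2\gamma_0<1-2\gamma_0$, no set is both low and high, even at different precisions. Adjacent categories overlap, so a sampling procedure $\mathrm{Test}(T,\gamma)$ can reliably name one category that contains $T$ (Lemma A.6). A *γ-descent* is a pair $(A,k)$ such that $A$ is γ-high and $A+k$ is γ-low.

Algorithm 1 makes one deletion pass and one checking pass. If the passes disagree about a literal, it bisects between the two tested sets.

**Algorithm 1** Sweep and bisect

```
Require: precision γ ≤ γ0
Ensure:  a blocked set, a middle set, or a γ-descent

T ← ∅
for j = 1, …, N do
    T_j ← T
    if Test(T + j, γ0) ≠ high then T ← T + j
if the last test that enlarged T answered middle then return T as middle

▷ From here on, if a test answers middle, return the tested set as middle.
if Test(T + j, γ0) = high for every j ∉ T then return T as blocked
choose j for which this test answered low
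U ← T_j + j;   W ← T + j
run Test(U, γ) and Test(W, γ)
while |W \ U| > 1 do
    X ← U together with ⌊|W \ U| / 2⌋ elements of W \ U
    if Test(X, γ) = high then U ← X else W ← X
return the descent (U, k), where W = U + k
```

A blocked or middle set can be used directly. For uniform completions, Algorithm 2 turns a descent into a middle set.

**Algorithm 2** Shrink a descent and resolve it exactly

```
Require: uniform completions, a γ-descent (A, k) with γ = 1/1000
Ensure:  a middle set

▷ If a test answers middle, return the tested set.
s ← 6 log₂(3/ε)
while |A| + 1 > s do
    try elements i ∈ A in turn until
        Test(A − i, γ) = high and Test(A − i + k, γ) = low
    A ← A − i
compute p(A) exactly by evaluating g on all subsets of A
if p(A) ≤ ε then return A else return A + k
```

Together the two algorithms give our main result. The proofs for this section are in Appendix A.2.

**Theorem 5.1.** *Under the uniform distribution, an $(\varepsilon,\varepsilon/4)$-reason can be found with probability at least $1-\delta$ using*
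$$O\!\left(\frac N\varepsilon\,\log\frac N\delta\,\log\frac2\varepsilon+\varepsilon^{-6}\right)$$
*evaluations.*

Algorithm 2 can be skipped when the tolerance is reported.

**Theorem 5.2.** *Let $\mathcal D$ be $a$-retaining and $0<c<a$. With probability at least $1-\delta$, one can find $\varepsilon'\in[a\varepsilon,\varepsilon]$ and an $(\varepsilon',c\varepsilon')$-reason using*
$$O\!\left(\Big(\frac N{(1-a)^2}+\frac{\log N}{(a-c)^2}\Big)\frac{\log(N/\delta)}\varepsilon\right)$$
*evaluations.*

For $N>8$, taking $a=1/2$ and $c=1/2-N^{-1/3}$ gives an $(\varepsilon,(1/4-o(1))\varepsilon)$-reason with $O(\varepsilon^{-1}N\log(N/\delta))$ evaluations. The term $\varepsilon^{-6}$ in Theorem 5.1 is thus paid only to reach the ratio 1/4 exactly.

**Theorem 5.3.** *For every $\mathcal D$ and every $0<c<1$, an $(\varepsilon,c\varepsilon)$-reason can be found with probability at least $1-\delta$ using*
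$$O\!\left(\frac{N^2+N\log^2(2/\delta)}{(1-c)^2\,\varepsilon}\right)$$
*evaluations.*

These three theorems give the upper bounds in Table 1. Theorem 4.1 matches its first and third rows, and Theorem 4.2 matches the second and fourth.

## 6 Related Work

Probabilistic sufficient reasons were studied by Wäldchen et al. (2021). Finding inclusion-minimal ones is NP-hard even for decision trees (Arenas et al., 2022), and Bassan et al. (2026) analyze the role of non-monotonicity in such results. Izza et al. (2023) consider minimality under single deletions, and Izza et al. (2024) compute such explanations by sampling or approximate counting. The closest result to ours is Theorem 5.2 of Anonymous (2026). That paper also gives a one-pass algorithm with $O(\varepsilon^{-1}N\log(N/\delta))$ evaluations, but its guaranteed ratio is 0.

Other work concerns different guarantees. Blanc et al. (2021) bound the size of explanations for random inputs. Blanc et al. (2022) and Gupta & Manoj (2022) find exact certificates of monotone functions with few queries. Sandrock et al. (2026) classify the computational complexity of exact explanation problems for a fixed GNN. One of their reductions forces an encoding into every sufficient reason, as our Lemma A.1 does.

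Several of our tools have earlier sources. Bisecting between a passing and a failing set is the isolation step of delta debugging (Zeller & Hildebrandt, 2002). The count of biased coordinates in Lemma A.8 follows the entropic proof of Chang's inequality (Impagliazzo et al., 2014). Theorem 5.3 uses median elimination (Even-Dar et al., 2006). Theorem 4.1 is modeled on lower bounds for noisy queries (Feige et al., 1994; Gu et al., 2025), although our classifier is deterministic and is queried on sets. Revealing a hidden partition block by block, as in Theorem 4.2, goes back to Karp et al. (1988).

## 7 Conclusion

Under uniform completions, the guarantee of Anonymous (2026) costs $\Theta(N\log N)$ evaluations, because a violation of monotonicity itself leads to a valid reason. Under arbitrary distributions it costs $\Theta(N^2)$.

The results have limits. As in the original theorem, non-redundancy does not bound the size of an explanation, and Algorithms 1 and 2 may keep many more literals than repeated deletion would. The lower bounds concern black-box access to GNNs of unrestricted size. We do not claim an optimal dependence on ε or δ. For uniform completions with a prescribed tolerance, the cost of ratios in $(1/4,1/2]$ remains open.

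## A Theoretical Results and Proofs

### A.1 Proofs for Section 4

We first embed arbitrary Boolean functions into GNNs.

**Lemma A.1.** *Let $n\ge4$, $m=\lfloor n/2\rfloor$, $M=\binom m2$ and $0<a\le1/2$. There is an $n$-vertex graph $\mathcal G$ with one unary predicate and $M$ designated false atoms, indexed by $[M]$, with the following property. For every $h:2^{[M]}\to\{0,1\}$ with $h(\emptyset)=0$, there is a GNN $f$ such that:*

1. *$g(y)=h(y)$ for all $y\subseteq[M]$;*
2. *under $\mathcal B_a$, we have $p(T)\ge a$ whenever $T\not\subseteq[M]$;*
3. *each evaluation of $f$ can be simulated with at most one query to $h$.*

*Proof.* Take vertices $u_1,\dots,u_{n-m}$ that satisfy $P$ and vertices $v_1,\dots,v_m$ that do not. Join $u_i$ to $v_j$ when $i\le j$, and add no other edges. Designate the atoms $E(v_i,v_j)$ with $i<j$.

For $y\subseteq[M]$, the vertex $v_j$ is the only vertex of $\mathcal G^y$ that satisfies
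$$\varphi_j(x)=\neg P(x)\wedge\exists^{=j}z\,\big(E(x,z)\wedge P(z)\big).$$
After reusing variables, $\exists x\,(\varphi_i(x)\wedge\exists z\,(E(x,z)\wedge\varphi_j(z)))$ is a $\mathrm C_2$ sentence that detects the edge $v_iv_j$. So these graphs $\mathcal G^y$ are pairwise $\mathrm C_2$-inequivalent. Put $f(\mathcal H)=h(y)$ if $\mathcal H$ is equivalent to such a $\mathcal G^y$, and $f(\mathcal H)=1$ otherwise. By Section 2.1, a GNN computes $f$. Properties 1 and 3 follow.

For property 2, consider the number of $P$-vertices and the number of edges with an endpoint in $P$. Both are $\mathrm C_2$-invariant, since $\mathrm C_2$ can count the $P$-vertices with given numbers of neighbors inside and outside $P$. Both are constant over the graphs $\mathcal G^y$ with $y\subseteq[M]$.

If $T$ contains a $P$-atom, flipping that atom changes the first number. Otherwise $T$ contains an edge atom at some $u_i$, and flipping it changes the second. In either case, condition on all other atoms. At least one value of the remaining atom gives $f=1$, and each value has probability at least $a$. ∎

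Here $M=\Theta(N)$. When $\varepsilon<a$, every reason for $f$ lies in $[M]$ and is a reason for $h$. Moreover, for $T\subseteq[M]$, the distribution $\mathcal D_T$ includes each element of $T$ independently with probability $1-a$.

It therefore suffices to give a random $h$ on which every deterministic algorithm within the query budget succeeds with probability $o(1)$. Averaging over random seeds extends this to randomized algorithms. We may assume that no query is repeated and that $M$ is large.

**Theorem A.2** (Theorem 4.1 restated). *For $\varepsilon<1/8$ and $0<c\le1$, finding an $(\varepsilon,c\varepsilon)$-reason under the uniform distribution requires $\Omega(N\log N)$ evaluations.*

*Proof.* We may assume that $M$ is even. Otherwise, set $h=1$ on all sets containing one fixed element, which no reason can then contain.

*The instance.* Choose a uniform perfect matching Π of $[M]$ and a uniform subset $F\subseteq\Pi$ of *active* pairs. Put $\beta=c\varepsilon/2<1/16$ and $s=\lceil2\log_2M\rceil$. Call a set *small* if it has at most $s$ elements. Let $\xi_y=0$ for small $y$, and let the other $\xi_y$ be independent Bernoulli(β) variables. Define
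$$h(y)=\mathbf 1[y\text{ contains an active pair}]\oplus\xi_y.$$

By Hoeffding's inequality and a union bound, with probability at least $1-2^Me^{-2\beta^2M^2}=1-o(1)$, the average of $\xi_y$ over $y\subseteq T$ is at most $2\beta$ for every $T$. On this event, $p(T)\le c\varepsilon$ if $T$ contains no active pair, and $p(T)\ge1/4-2\beta>\varepsilon$ otherwise. Every $(\varepsilon,c\varepsilon)$-reason then *fits* $(\Pi,F)$: it contains exactly one element of each active pair and both elements of each other pair of Π.

Put $\kappa=1/(32\ln(1/\beta))<1/64$. Fix a deterministic algorithm with at most $Q=\kappa M\ln M$ queries. Its answer sequence σ determines its queries and its output $T_\sigma$. We show that $T_\sigma$ fits with probability $o(1)$.

*Small queries cover few pairs.* For a fixed σ, let $C_\sigma$ be the set of two-element sets contained in its small queries. Then $|C_\sigma|\le Qs^2$. Put $r=\lceil M/16\rceil$. Any $r$ given pairs all lie in Π with probability at most $\prod_{i<r}(M-1-2i)^{-1}\le(2/M)^r$. Hence
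$$\Pr(|\Pi\cap C_\sigma|\ge r)\le\Big(\frac{2eQs^2}{rM}\Big)^r\le M^{-r/2}\le M^{-M/32}.$$
There are at most $2^Q\le M^{M/64}$ answer sequences. So, with probability $1-o(1)$, the small queries of the actual run cover fewer than $M/16$ pairs of Π.

*Many active pairs are rarely tested.* For $e\in F$, let $q_e$ count the queries in which $e$ is the only active pair. Then $\sum_eq_e\le Q$. Call $e$ *cheap* if it lies in no small query and $q_e\le t:=16\kappa\ln M$. At most $M/16$ active pairs have $q_e>t$. Also $|F|\ge M/5$ with probability $1-o(1)$, since $|F|$ is binomial with mean $M/4$. Thus, with probability $1-o(1)$, at least $M/5-M/8\ge M/16$ pairs are cheap.

*Change of measure.* Deactivating a cheap pair $e$ changes the noiseless answer to at most $t$ queries, none of them small. Each of these queries still receives its recorded answer with probability at least β. All subsets of Π are equally likely, so the joint probabilities satisfy
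$$\Pr(\Pi,F-e,\sigma)\ge\beta^t\Pr(\Pi,F,\sigma)=M^{-1/2}\Pr(\Pi,F,\sigma).$$

Consider the tuples $(\Pi,F,\sigma,e)$ in which $T_\sigma$ fits $(\Pi,F)$ and $e$ is cheap. On these tuples the map to $(\Pi,F-e,\sigma)$ is injective, because Π and $T_\sigma$ determine $F$, and hence $e$. Summing over them gives
$$1\ge M^{-1/2}\cdot\frac M{16}\cdot\Pr(T_\sigma\text{ fits and at least }M/16\text{ pairs are cheap}).$$
Therefore $T_\sigma$ fits with probability at most $16/\sqrt M+o(1)$. ∎

For the quadratic bound, assume the hypotheses of Theorem 4.2 and write $q=1-a$. Fix a constant integer $L\ge5$ such that
$$\Pr(\mathrm{Bin}(L,q)\le3)\le(c-a)\,a\varepsilon.\tag{2}$$
Put $r=\lfloor M/(2L)\rfloor$. Partition $[M]$ uniformly at random into blocks $K_1,\dots,K_r$ of size $L$ and a remainder $J$. Note that $|J|\ge M/2$.

The *top* of a nonempty set disjoint from $J$ is the largest $i$ such that it meets $K_i$. Define $h(y)=0$ in the following two cases, and $h(y)=1$ otherwise:

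- $y\subseteq K_1$;
- $y$ avoids $J$, has top $i\ge2$, and satisfies $|y\cap(K_{i-1}\cup K_i)|\ge5$.

**Lemma A.3.** *If $\varepsilon'\in[a\varepsilon,\varepsilon]$ and $T$ is an $(\varepsilon',c\varepsilon')$-reason for $h$, then $T\cap J=\emptyset$ and $K_r\subseteq T$.*

*Proof.* If $T$ meets $J$, then $p(T)\ge q>\varepsilon$. So $T$ avoids $J$. Suppose that $K_r\not\subseteq T$. We find $k\notin T$ with $p(T+k)\le c\varepsilon'$, which is a contradiction. We use
$$p(T+k)=a\,p(T)+q\,w_k,\qquad w_k=\Pr_{Y\sim\mathcal D_T}\big(h(Y+k)=1\big).\tag{3}$$
If $T\subsetneq K_1$, any $k\in K_1\setminus T$ gives $p(T+k)=0$. Otherwise, let $i$ be the top of $T$.

*Case 1: $K_i\subseteq T$, or $i\ge2$ and $K_{i-1}\subseteq T$.* Put $\ell=i$ if $K_i\subseteq T$, and $\ell=i-1$ otherwise. Then $\ell<r$, $K_\ell\subseteq T$, and we can choose $k\in K_{\ell+1}\setminus T$. For $Y\subseteq T$, the set $Y+k$ has top $\ell+1$, so $h(Y+k)=0$ whenever $|Y\cap K_\ell|\ge4$. By (2), $w_k\le(c-a)\varepsilon'$. Now (3) gives $p(T+k)\le c\varepsilon'$.

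*Case 2: Case 1 does not apply.* Then $i\ge2$ and we can choose $k\in K_{i-1}\setminus T$. Put $C=T\cap(K_{i-1}\cup K_i)$ and $t=|C|$. We have $t\ge5$, since otherwise every $Y\subseteq T$ that meets $K_i$ has $h(Y)=1$, giving $p(T)\ge q>\varepsilon$.

Let $Y\subseteq T$ satisfy $h(Y+k)=1$. Whether $Y+k$ has top $i$ or $i-1$, the definition of $h$ forces $|Y\cap C|\le3$. Moreover, $h(Y+j)=1$ for every $j\in C\setminus Y$. For $j\in K_{i-1}$, this holds because $h$ is symmetric within each block. For $j\in K_i$, the set $Y+j$ has top $i$ and at most four elements in $K_{i-1}\cup K_i$.

Each such $Y$ gives at least $t-3$ sets $Y+j$. Each resulting set arises from at most four pairs $(Y,j)$, and $\mathcal D_T(Y+j)=(q/a)\mathcal D_T(Y)$. Therefore $(t-3)(q/a)w_k\le4p(T)$, and (3) yields
$$p(T+k)\le a\Big(1+\frac4{t-3}\Big)p(T).$$

It remains to see that the factor in front of $p(T)$ is at most $c$. If $c\ge3a$, this follows from $t\ge5$. Otherwise fix $j\in T\cap K_i$. The event $Y\cap C=\{j\}$ implies $h(Y)=1$, so
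$$a^t\le qa^{t-1}\le p(T)\le\varepsilon<a^{3+4a/(c-a)}.$$
Thus $t-3>4a/(c-a)$, and the factor is again at most $c$. ∎

**Theorem A.4** (Theorem 4.2 restated). *Under the hypotheses of Theorem 4.2, finding an $(\varepsilon',c\varepsilon')$-reason under $\mathcal B_a$ for some $\varepsilon'\in[a\varepsilon,\varepsilon]$ requires $\Omega(N^2)$ evaluations.*

*Proof.* Put $d=\lfloor M/(8L)\rfloor$ and $Q=\lfloor d(r-1)/2\rfloor$. Then $Q=\Theta(M^2)$ and $Q\le M^2$. Fix a deterministic algorithm that makes at most $Q$ queries, where its output set counts as a final query.

We run it against an auxiliary oracle with stages $\ell=0,1,\dots$. For a query $y$ in stage $\ell$, let $y'=y\setminus(K_1\cup\dots\cup K_\ell)$.

- If $y'=\emptyset$, the oracle answers $h(y)$.
- If $\emptyset\ne y'\subseteq K_{\ell+1}$, it answers $h(y)$ and moves to stage $\ell+1$.
- Otherwise, it answers 1.

The run stops when the algorithm halts or stage $r-1$ is reached.

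Condition on $K_1,\dots,K_\ell$. These blocks determine whether stage $\ell$ is reached, and they determine the run up to that point. They also determine the list of at most $Q$ queries that would follow if every query with $y'\ne\emptyset$ were answered by 1. The actual queries of stage $\ell$ form a prefix of this list. The remaining elements, at least $M/2$ in number, are still partitioned uniformly.

*Stage $r-1$ is rarely reached.* Each listed query satisfies $\emptyset\ne y'\subseteq K_{\ell+1}$ with conditional probability at most $2L/M$. So stage $\ell$ is reached and completed within $d$ queries with conditional probability at most 1/4. This event is determined by $K_1,\dots,K_{\ell+1}$. Reaching stage $r-1$ within $Q$ queries requires it to occur for at least half of the $r-1$ earlier stages. By the Azuma–Hoeffding inequality, this has probability at most $e^{-(r-1)/8}=o(1)$.

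*Queries rarely skip ahead.* Call a query in stage $\ell$ *lucky* if $y'$ avoids $J$ and has at least five elements in $K_{i-1}\cup K_i$ for some $i\ge\ell+2$. Consider a listed query with $|y'|=t$. For a given $i$, five given elements of $y'$ all fall in $K_{i-1}\cup K_i$ with probability at most $(4L/M)^5$. Each further element then avoids $J$ with conditional probability at most 1/2. So the query is lucky with probability at most
$$r\binom t5\Big(\frac{4L}M\Big)^5 2^{-(t-5)}\le32r\Big(\frac{4L}M\Big)^5.$$
A union bound over at most $r$ stages and $M^2$ listed queries per stage shows that a lucky query occurs with probability $O(L^3/M)=o(1)$.

Suppose that stage $r-1$ is not reached and no query is lucky. The auxiliary oracle differs from $h$ only on lucky queries, so the run equals the run on $h$. By Lemma A.3, a correct output would be a lucky query in any stage $\ell\le r-2$. Hence the output is wrong, and the success probability is $o(1)$. ∎

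### A.2 Proofs for Section 5

**Lemma A.5.** *For $\gamma,\beta\in(0,1)$, there is a procedure $\mathrm{Est}(T,\gamma,\beta)$ that uses $\lceil5\ln(2/\beta)/(\gamma^2\varepsilon)\rceil$ evaluations. With probability at least $1-\beta$, its output is within $\gamma\varepsilon$ of $\min\{p(T),2\varepsilon\}$.*

*Proof.* Let $\bar g$ be the mean of $g$ over $m$ independent samples from $\mathcal D_T$, where $m$ is the stated number. Return $\min\{\bar g,2\varepsilon\}$. If $p(T)\le2\varepsilon$, Bernstein's inequality gives
$$\Pr(|\bar g-p(T)|>\gamma\varepsilon)\le2\exp\Big(-\frac{m\gamma^2\varepsilon^2}{4\varepsilon+2\gamma\varepsilon/3}\Big)\le\beta.$$
If $p(T)>2\varepsilon$, the procedure fails only when $\bar g<(2-\gamma)\varepsilon$. This is no more likely than it is for a coin with mean $2\varepsilon$. ∎

We call an estimate *accurate* if it meets this bound. Every call uses fresh samples, so union bounds apply to adaptively chosen sets.

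**Lemma A.6.** *For $\gamma\le\gamma_0$, one call to $\mathrm{Est}(T,\gamma,\beta)$ implements $\mathrm{Test}(T,\gamma)$. If the estimate is accurate, $T$ belongs to the category returned.*

*Proof.* Answer low if the estimate is at most $(a+\gamma)\varepsilon$, high if it exceeds $(1-\gamma)\varepsilon$, and middle otherwise. In each case, allowing a deviation of $\gamma\varepsilon$ gives the defining inequalities of the category. ∎

**Lemma A.7.** *Algorithm 1 makes at most $2N$ tests at precision $\gamma_0$ and at most $2+\lceil\log_2N\rceil$ tests at precision γ. If all of them are accurate, it returns an $(\varepsilon,a\varepsilon)$-reason marked as blocked, a middle set, or a γ-descent.*

*Proof.* The counts follow from the two passes and the halving of $W\setminus U$. A set returned as middle is middle by Lemma A.6, so suppose that none is returned.

After the first pass, $T$ is $\gamma_0$-low, and hence $p(T)\le\varepsilon$. If $T$ is returned as blocked, then $p(T+j)>(1-2\gamma_0)\varepsilon>a\varepsilon$ for all $j\notin T$.

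Otherwise, $W=T+j$ is $\gamma_0$-low. The set $U=T_j+j\subseteq W$ is $\gamma_0$-high, because the first pass rejected $j$. No set is both low and high, so $U\ne W$, and the two retests show that $U$ is γ-high and $W$ is γ-low. The loop preserves these properties and ends with $W=U+k$. ∎

The next lemma is the reason a descent can be shrunk.

**Lemma A.8.** *Let $\mathcal D$ be uniform, $a=1/2$ and $\gamma=1/1000$, and let $(A,k)$ be a γ-descent. Call $i\in A$ stuck if $A-i$ is γ-low or $A-i+k$ is γ-high. At most $6\log_2(3/\varepsilon)-1$ elements are stuck.*

*Proof.* Here low means $p\le0.502\varepsilon$ and high means $p>0.998\varepsilon$. Put $Z=A+k$. By (1), $p(Z)\ge p(A)/2>\varepsilon/3$.

Let $B(T)=2^{|T|}p(T)$, the number of $y\subseteq T$ with $g(y)=1$. Let $Y$ be uniform over the $B(Z)$ such subsets of $Z$. If $i\in Z$ and $Z-i$ is high, then
$$\Pr(i\notin Y)=\frac{B(Z-i)}{B(Z)}=\frac{p(Z-i)}{2p(Z)}>\frac{0.998}{1.004}>0.994.$$
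This applies in particular to $i=k$. If $i\in A$ and $A-i$ is low, then $B(Z)\ge B(A)$ gives
$$\Pr(i\notin Y)\le\Pr(k\in Y)+\frac{B(A-i)}{B(A)}<0.006+\frac{0.502}{1.996}<0.26.$$

Suppose that $t$ elements are stuck. For each of them, and for $k$, the indicator of membership in $Y$ has entropy at most $H_2(0.26)<0.827<5/6$, where $H_2$ is binary entropy. Subadditivity of entropy gives
$$|Z|+\log_2p(Z)=\log_2B(Z)=H(Y)\le|Z|-\frac{t+1}6.$$
Hence $t+1\le6\log_2(3/\varepsilon)$. ∎

**Theorem A.9** (Theorem 5.1 restated). *Under the uniform distribution, an $(\varepsilon,\varepsilon/4)$-reason can be found with probability at least $1-\delta$ using $O(\varepsilon^{-1}N\log(N/\delta)\log(2/\varepsilon)+\varepsilon^{-6})$ evaluations.*

*Proof.* Run Algorithm 1 with $a=1/2$ and $\gamma=1/1000$. If it returns a descent, run Algorithm 2. Give each test failure probability $\delta/(7N^2)$, so that it costs $O(\varepsilon^{-1}\log(N/\delta))$ evaluations. Abort if Algorithm 1 ends with $U=W$, or if an iteration of Algorithm 2 tries $\lfloor s\rfloor$ elements without success.

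Algorithm 2 has at most $N$ iterations, each with at most $2\min\{s,N\}$ tests. Its final enumeration costs at most $2^s=(3/\varepsilon)^6$ evaluations. Together with Lemma A.7, this gives the stated cost. The total number of tests is at most $7N^2$, so all are accurate with probability at least $1-\delta$. Assume this from now on.

While $|A|+1>s$, the set $A$ has at least $\lfloor s\rfloor$ elements. By Lemma A.8, one of the first $\lfloor s\rfloor$ is not stuck. For that element $i$, the test of $A-i$ cannot answer low, and the test of $A-i+k$ cannot answer high. So the iteration either returns a middle set or accepts an element. Every accepted element yields a smaller γ-descent. In particular, the run does not abort.

Suppose the loop finishes. If $p(A)\le\varepsilon$, then $A$ is middle, since $p(A)>0.998\varepsilon$. If $p(A)>\varepsilon$, then (1) gives $\varepsilon/2<p(A+k)\le0.502\varepsilon$, so $A+k$ is middle.

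The output is therefore blocked or middle. A blocked set is an $(\varepsilon,\varepsilon/2)$-reason by Lemma A.7, and a middle set is an $(\varepsilon,\varepsilon/4)$-reason by (1). ∎

**Theorem A.10** (Theorem 5.2 restated). *For $a$-retaining $\mathcal D$ and $0<c<a$, a number $\varepsilon'\in[a\varepsilon,\varepsilon]$ and an $(\varepsilon',c\varepsilon')$-reason can be found with probability at least $1-\delta$ using $O\big((N(1-a)^{-2}+(a-c)^{-2}\log N)\,\varepsilon^{-1}\log(N/\delta)\big)$ evaluations.*

*Proof.* Run Algorithm 1 with $\gamma=\min\{\gamma_0,(a-c)/3\}$. We use at most one further estimate, at precision γ. Give each estimate failure probability $\delta/(7N^2)$. Lemmas A.5 and A.7 give the cost, and all estimates are accurate with probability at least $1-\delta$.

If the result is blocked, return it with $\varepsilon'=\varepsilon$. Otherwise let $Z$ be the middle set, or let $Z=A+k$ for the descent $(A,k)$. Using (1) in the latter case, we have
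$$a(1-2\gamma)\varepsilon<p(Z)\le\varepsilon.$$
Let $u$ be an estimate of $p(Z)$ plus $\gamma\varepsilon$, so that $p(Z)\le u\le p(Z)+2\gamma\varepsilon$. Let $\varepsilon'$ be the point of $[a\varepsilon,\varepsilon]$ nearest to $u$. The displayed bounds imply that $p(Z)\le\varepsilon'\le p(Z)+2\gamma\varepsilon$ as well.

For $j\notin Z$, inequality (1) and $a\varepsilon\le\varepsilon'$ give
$$p(Z+j)\ge a\varepsilon'-2\gamma a\varepsilon\ge(a-2\gamma)\varepsilon'>c\varepsilon'.$$
So we return $Z$ and $\varepsilon'$. ∎

The last proof uses the following result.

**Theorem A.11** (Median elimination; Even-Dar et al., 2006). *Given $K$ coins with unknown means and $\alpha,\beta\in(0,1/2)$, there is an algorithm that makes $O(K\alpha^{-2}\log(1/\beta))$ tosses and, with probability at least $1-\beta$, returns a coin whose mean is within α of the largest.*

**Theorem A.12** (Theorem 5.3 restated). *For every $\mathcal D$ and $0<c<1$, an $(\varepsilon,c\varepsilon)$-reason can be found with probability at least $1-\delta$ using $O\big((N^2+N\log^2(2/\delta))/((1-c)^2\varepsilon)\big)$ evaluations.*

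*Proof.* Put $\lambda=(1-c)/6$, $u=4N+\lceil16\ln(4/\delta)\rceil$ and $t=\lceil\log_2(4/\delta)\rceil$. Start from $T=\emptyset$ and perform $2u$ rounds. A round does nothing if $T=[N]$. Otherwise it has three steps.

1. For each $j\notin T$, define a coin that shows 1 when a fresh call $\mathrm{Est}(T+j,\lambda,1/4)$ is at most $(c+3\lambda)\varepsilon$.
2. Select $j$ by Theorem A.11 with $\alpha=\beta=1/4$.
3. Add $j$ to $T$ if $\mathrm{Est}(T+j,\lambda,\delta/(8u))\le(c+5\lambda)\varepsilon$.

Afterwards, choose $t$ rounds independently and uniformly. For the starting set $T$ of each chosen round, check whether
$$\mathrm{Est}\big(T+j,\lambda,\delta/(4tN)\big)>(c+\lambda)\varepsilon\quad\text{for all }j\notin T.$$
Return the first set that passes.

*Any returned set is correct.* With probability at least $1-\delta/2$, all estimates in step 3 and in the final checks are accurate. Then every visited set has error at most $(c+6\lambda)\varepsilon=\varepsilon$. A set that passes also has $p(T+j)>c\varepsilon$ for all $j\notin T$.

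*Some set is returned.* Call $T$ *settled* if $p(T+j)>(c+2\lambda)\varepsilon$ for all $j\notin T$. A settled set passes an accurate check.

If $T$ is not settled, some coin has mean at least 3/4. Every coin with $p(T+j)>(c+4\lambda)\varepsilon$ has mean at most 1/4. So, with probability at least 3/4, step 2 selects $j$ with $p(T+j)\le(c+4\lambda)\varepsilon$. Step 3 then accepts it with probability at least 3/4. Thus each round that starts unsettled enlarges $T$ with conditional probability greater than 1/2.

The set $T$ grows at most $N\le u/4$ times. Hence the probability that at least $u$ rounds start unsettled is at most
$$\Pr(\mathrm{Bin}(u,1/2)\le u/4)\le e^{-u/16}\le\delta/4.$$
Otherwise at least half of the rounds start settled, and the $t$ choices miss all of them with probability at most $2^{-t}\le\delta/4$. The total failure probability is at most δ.

*Cost.* Up to a factor $O(\lambda^{-2}\varepsilon^{-1})$, the number of evaluations is
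$$u\big(N+\log(u/\delta)\big)+tN\log(tN/\delta).$$
With $b=\log(2/\delta)$, this is $O\big((N+b)^2+Nb(\log N+b)\big)$. Since $b\log N\le b^2+\log^2N$, it is $O(N^2+Nb^2)$. ∎
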